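# Asymptotically Optimal Multi-Level Tiling of CNNs with 2L+1 Loop-Order Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiling a convolutional layer for $L$ levels of cache requires a loop permutation at each level. Li et al. showed that $8^L$ sequences of permutations contain an optimum of their data-movement model. This paper reduces the number to $2L+1$, for unit-stride layers and real tile sizes, at the price of a factor $1+O(\delta)$ at every level. The error $\delta$ is at most the inverse square root of the smallest ratio of consecutive capacities, plus a term that vanishes when the first cache is large relative to the kernel. The count $2L+1$ is the minimum possible, and an error of $\delta/2$ already requires exponentially many sequences. For sufficiently large layers we also prove that every execution order, tiled or not, must trade data movement at one level against the next when write-backs are charged. When $\delta$ is small, one sequence attains this trade-off up to a constant factor in the excess traffic and an additive $O(\delta)$.

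## 1 INTRODUCTION

The running time of a convolutional neural network (CNN) depends heavily on the traffic between levels of the memory hierarchy. A unit-stride layer computes

$$Out[n,k,h,w]=\sum_{c,r,s} In[n,c,h+r,w+s]\cdot Ker[k,c,r,s]. \tag{1}$$

Tiling (1) for $L$ caches creates $L$ bands of seven loops. There are $5040^L$ ways to order the loops within their bands, and each has its own tile-size problem. Two lines of work address this space.

**Pruning of permutations:** Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan [1] reduce each band to eight classes, which leaves $8^L$ non-linear problems. Later optimizers [6, 7, 8] prune or solve related spaces. To our knowledge, none gives a fixed list of candidates, of size subexponential in $L$, whose loss tends to zero.

**Communication bounds:** Lower bounds for convolution [2, 3] cover all execution orders but treat one cache at a time. Smith and van de Geijn [5] found conflicts between adjacent levels in tiled matrix multiplication and noted that the available theory does not explain them.

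We analyze the levels together. A permutation that retains $In$ or $Ker$ turns out to help substantially at only one level, and the sizes of the layer and the caches determine which one.

**Contributions:** Let the kernel be $R\times S$, let $C_1$ be the smallest capacity, and let $\rho$ be the smallest ratio of consecutive capacities ($\rho=\infty$ if $L=1$). Put

$$\sigma=\big((R+S)^4/C_1\big)^{1/6},\qquad \delta=\max(\rho^{-1/2},\sigma). \tag{2}$$

- In the model of [1] with real tile sizes, a fixed list of $2L+1$ sequences matches every configuration within $1+O(\delta)$ at all levels at once (Theorem 1). The layer sizes are arbitrary and the constant is absolute. For $\delta\le 1/100$, a given instance needs only three convex programs, whatever the value of $L$.
- No shorter list guarantees a factor below $4/3$, however small $\delta$ is. For $\theta\le1/100$, guaranteeing $1+\theta/2$ whenever $\delta\le\theta$ takes at least $2^{\lfloor L/2\rfloor}$ sequences (Theorem 2). A subexponential list must therefore lose the order of error that ours loses.
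- For large layers, we bound from below the product of the excess traffic at two adjacent levels, for all execution orders and replacement policies. For small $\delta$, one sequence of our list matches any execution up to a constant factor in the excess, plus $O(\delta)$ (Theorem 3).

The result of [1] is exact, whereas our upper bounds become sharp only as $\delta\to0$. Sec. 9 discusses this difference.

## 2 OVERVIEW

### 2.1 Cost Model

Let $N_j$ be the extent of loop $j$. Put $R=N_r$, $S=N_s$, $m=RS$ and $V=\prod_jN_j$. The capacities are real numbers $3\le C_1\le\dots\le C_L$. Vector inequalities are coordinatewise.

A *configuration* consists of a *sequence* $(p^1,\dots,p^L)$ of permutations of the seven loops, together with tile vectors

$$1\le T^1\le\dots\le T^L\le T^{L+1}=N .$$

Tile sizes are real, as in the optimization problems of [1]. Each footprint must satisfy $F(T^l)\le C_l$, where

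$$F(T)=T_nT_c(T_h+T_r-1)(T_w+T_s-1)+T_kT_cT_rT_s+T_nT_kT_hT_w .$$

The cost rule of [1, Secs. 3.2 and 5] can be stated as follows. For an array $A$, scan $p^l$ outward from its innermost loop, up to and including the first loop whose index occurs in $A$. Form a box $X^A$ from $T^l$ by replacing $T^l_j$ with $T^{l+1}_j$ for each scanned loop $j$. The slice of $A$ is moved once per such box, and twice if $A=Out$.

With $\varphi(a,b)=(a+b-1)/(ab)$, the volume per operation at level $l$ is therefore

$$G_l=\frac{1}{X^{Ker}_nX^{Ker}_hX^{Ker}_w}+\frac{\varphi(X^{In}_h,X^{In}_r)\,\varphi(X^{In}_w,X^{In}_s)}{X^{In}_k}+\frac{2}{X^{Out}_cX^{Out}_rX^{Out}_s}. \tag{3}$$

Given bandwidths $B_l>0$, the *objective* is $\max_l G_l/B_l$. For $a,b\ge1$, the function $\varphi$ is non-increasing in each argument, is at most 1, and lies between $1/\min(a,b)$ and $2/\min(a,b)$.

### 2.2 Key Ideas

A layer with a $1\times1$ kernel is a matrix multiplication, and this case shows why few sequences suffice.

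Suppose every matrix dimension is large compared with $\sqrt C$. Retaining a block of the output costs about $2/\sqrt C$ words per operation. Retaining a block of an input costs at least $2\sqrt2/\sqrt C$, because the streamed output must also be written back. Suppose instead that some dimension is much smaller than $\sqrt C$. Then compulsory traffic dominates, and the permutation hardly matters. If the capacities are well separated, at most one level lies between these two situations.

The levels cannot be treated independently, because tiles are nested and each level obtains its reuse inside its parent's tile. We therefore first thicken very thin tiles and shorten very long ones, at relative cost $O(\delta)$. A tile can then be replaced with little effect on its neighbors.

## 3 ANALYTICAL MODELING WITH THREE INDICES

This section relates (3) to a model with three coordinates $x,y,z$. Define

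$$\beta=\frac1{\varphi(N_h,R)\varphi(N_w,S)}\in[1,m],\qquad \lambda_l=\sqrt{\beta C_l},$$

$$D=(N_nN_hN_w,\ \beta N_k,\ mN_c),\qquad \omega=(1,1,2).$$

The *type* of a permutation is determined by its innermost loop. Each type has an associated coordinate and a representative permutation, written outermost loop first.

| Type | Retained array | Innermost loop | Coordinate | Representative |
|---|---|---|---|---|
| $\mathsf K$ | $Ker$ | $n$, $h$ or $w$ | $x$ | $\langle k,c,r,s,n,h,w\rangle$ |
| $\mathsf I$ | $In$ | $k$ | $y$ | $\langle n,c,h,r,s,w,k\rangle$ |
| $\mathsf O$ | $Out$ | $c$, $r$ or $s$ | $z$ | $\langle n,k,h,w,c,r,s\rangle$ |

Write $e(t)=t_xt_y+t_yt_z+t_xt_z$. A *chain* assigns to each level a type and a vector $t^l$ such that

$$0<t^1\le\dots\le t^L\le t^{L+1}=D,\qquad e(t^l)\le\lambda_l^2 .$$

If the type of level $l$ has coordinate $j$, the cost of that level is

$$g_l=\frac{\omega_j}{t^{l+1}_j}+\sum_{i\ne j}\frac{\omega_i}{t^l_i}.$$

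The product of any two coordinates of $t^l$ is at most $\lambda_l^2$. The AM–GM inequality and $t^l\le D$ therefore give

$$g_l\ge\sum_i\frac{\omega_i}{D_i},\qquad g_l\ge\frac2{\lambda_l},\qquad g_l\ge\frac{2\sqrt2}{\lambda_l}\ \text{ if the type is not }\mathsf O. \tag{4}$$

**Lemma 1.** *Every configuration yields a chain with the same types and with $g_l\le G_l$ for all $l$.*

*Proof.* Put $t^l=(T^l_nT^l_hT^l_w,\ \beta T^l_k,\ T^l_cT^l_rT^l_s)$. For every box within $N$, the product of the two $\varphi$ factors is at least $1/\beta$. Hence

$$\beta F(T^l)=\beta\,\varphi(T^l_h,T^l_r)\varphi(T^l_w,T^l_s)\,t^l_xt^l_z+t^l_yt^l_z+t^l_xt^l_y\ \ge\ e(t^l). \tag{5}$$

The innermost index occurs in both arrays that are not retained. Their terms in (3) are thus at least $\omega_i/t^l_i$, for $i\neq j$. The box of the retained array lies within $T^{l+1}$, so its term is at least $\omega_j/t^{l+1}_j$. ∎

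Call a chain *liftable* if, for all $i$ and all $l\le L$,

$$t^l_i\ge\min(D_i,\sigma\lambda_l),\qquad (1+2\sigma)\,e(t^l)\le\lambda_l^2. \tag{6}$$

**Lemma 2.** *Let $\sigma\le1$. Every liftable chain yields a configuration that uses the representatives of its types and has $G_l\le(1+2\sigma)g_l$ for all $l$.*

*Proof.* By (2), $\sigma\lambda_l\ge (R+S)^2/\sigma^2\ge m\ge\beta$. At each level, set

$$T_r=R,\qquad T_s=S,\qquad T_c=t_z/m,\qquad T_k=t_y/\beta .$$

By (6), $T_c$, $T_k$ and $t_x$ are at least 1.

To choose $(T_n,T_h,T_w)$, follow the path $(1,\min(N_h,\tau),\min(N_w,\tau))$ from $\tau=1$ until it reaches $(1,N_h,N_w)$, and then raise the first coordinate to $N_n$. Take the point of this path whose coordinates have product $t_x$. The path is monotone, so the tiles are nested.

Each of $T_h,T_w$ either has its full extent or is at least $\sqrt{t_x}$. If one of them is not full, then $t_x<D_x$. In that case $t_x\ge\sigma\lambda_l$, so $(R+S)/\sqrt{t_x}\le\sigma$. We also have $\varphi(T_h,R)\le(1+R/T_h)\varphi(N_h,R)$, and likewise for $w$. In every case,

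$$\beta\,\varphi(T_h,R)\varphi(T_w,S)\le(1+\sigma/2)^2\le1+2\sigma .$$

The identity in (5), together with (6), now gives $F(T^l)\le C_l$.

In a representative, all loops absent from the retained array are innermost. That array's denominator in (3) therefore uses $T^{l+1}$. Since $\varphi$ is non-increasing, $G_l\le(1+2\sigma)g_l$. ∎

## 4 PRUNING CONFIGURATIONS: MULTI-LEVEL TILING

Let $d=\min_iD_i$. The *critical level* $l^*$ is the least $l$ with $4\lambda_l>d$, or $L$ if there is no such $l$. It does not depend on the bandwidths.

**Theorem 1.** *Consider any unit-stride layer, any capacities, and any configuration, with costs $G_l$. There is a configuration that uses the representative of $\mathsf O$ at every level except possibly $l^*$, uses one of the three representatives at $l^*$, and has costs*

$$G'_l\le\alpha\, G_l\qquad(l=1,\dots,L).$$

*One may take $\alpha=1+250\delta$ if $\delta\le1/100$, and $\alpha=46$ in all cases. In particular, $\alpha=1+O(\delta)$.*

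*Proof.* Assume first that $\delta\le1/100$. Let $(t^l)$ be the chain given by Lemma 1. We use $\lambda_l\le\delta\lambda_{l+1}$ repeatedly.

**Removing extreme shapes:** For $l\le L$, define

$$\frac1{\tilde t^l_i}=\frac1{t^l_i}+\frac{120\delta}{\lambda_l},\qquad \hat t^l_i=\min\big(D_i,\ \max(\tilde t^l_i,\ 4\delta\lambda_l)\big).$$

Both $t^l$ and $\lambda_l$ are non-decreasing in $l$, so the vectors $\hat t^l$ are nested. Since $\tilde t^l\le D$ and $480\delta^2\le1$,

$$\frac1{\hat t^l_i}\le\frac1{t^l_i}+\frac{120\delta}{\lambda_l},\qquad \min(D_i,4\delta\lambda_l)\le\hat t^l_i\le\frac{\lambda_l}{120\delta}. \tag{7}$$

We claim that $e(\hat t^l)\le(1-2\delta)\lambda_l^2$. Scale so that $\lambda_l=1$ and omit the level. Let $q=\max_i\tilde t_i$ and $v=120\delta q<1$. Note that $\hat t_i\le\tilde t_i+4\delta$.

If $q<1/2$, then $e(\hat t)\le3(0.54)^2<1-2\delta$.

Suppose $q\ge1/2$, so that $v\ge60\delta$. We have $t\ge\tilde t$, and a coordinate attaining $q$ has $t_i=q/(1-v)\ge q(1+v)$. The two products that contain this coordinate make up at least two thirds of $e(\tilde t)$. Hence $(1+2v/3)\,e(\tilde t)\le e(t)\le1$, which gives $e(\tilde t)\le1-2v/5$. Therefore

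$$e(\hat t)\le e(\tilde t)+24\delta q+48\delta^2\le1-v/5+48\delta^2\le1-2\delta .$$

This proves the claim.

**Replacing tiles:** Define a new chain $(\bar t^l)$, with $\bar t^{L+1}=D$, by three rules.

1. If $l=l^*$, or if $l<l^*$ and the type is $\mathsf O$, keep the type and put $\bar t^l=\hat t^l$. Such a level is *kept*.
2. If $l<l^*$ and the type is not $\mathsf O$, use type $\mathsf O$ and $\bar t^l=\lambda_l\,(0.9,\,0.9,\,0.05)$.
3. If $l>l^*$, use type $\mathsf O$ and $\bar t^l_i=\min(D_i,\lambda_l/2)$.

Levels under rules 2 and 3 are *replaced*. Below $l^*$ every $D_i$ is at least $4\lambda_l$. So each replaced level satisfies

$$\min(D_i,\lambda_l/20)\le\bar t^l_i\le\min(D_i,\lambda_l),\qquad e(\bar t^l)\le0.9\lambda_l^2. \tag{8}$$

Every level thus has $\bar t^l_i\ge\min(D_i,4\delta\lambda_l)$ and $e(\bar t^l)\le(1-2\delta)\lambda_l^2$. These two facts imply (6).

**Nesting:** All the new vectors are at most $D$. Let $l<L$.

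- If $l$ and $l+1$ are both kept, they are nested as shown above.
- If $l$ is replaced, then $\bar t^l_i\le\min(D_i,\lambda_l)\le\min(D_i,4\delta\lambda_{l+1})\le\bar t^{l+1}_i$.
- If $l$ is kept and $l+1$ is replaced, then (7) and (8) give $\bar t^l_i\le\min(D_i,\lambda_{l+1}/120)\le\bar t^{l+1}_i$.

**Cost of a kept level:** For every $l\le L$,

$$1/\bar t^{l+1}_i\le1/t^{l+1}_i+20\delta/\lambda_l .$$

This follows from (7) if $l+1$ is kept and from (8) if it is replaced. It is trivial for $l=L$. The weights $\omega_i$ sum to 4, so (7) and (4) bound the new cost by

$$\bar g_l\le g_l+480\delta/\lambda_l\le(1+240\delta)g_l .$$

**Cost under rule 2:** Here $\bar t^{l+1}_z\ge\min(D_z,4\delta\lambda_{l+1})\ge4\lambda_l$. The old type was not $\mathsf O$, so

$$\bar g_l\le\frac2{0.9\lambda_l}+\frac2{4\lambda_l}<\frac{2\sqrt2}{\lambda_l}\le g_l .$$

**Cost under rule 3:** Here $d<4\lambda_{l^*}\le4\delta\lambda_l$, and $g_l\ge1/d$ by (4). Hence

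$$\bar g_l\le\sum_i\frac{\omega_i}{D_i}+\frac8{\lambda_l}\le g_l+\frac{32\delta}d\le(1+32\delta)g_l .$$

Lemma 2 now yields the required configuration, because $(1+2\delta)(1+240\delta)\le1+250\delta$.

**Arbitrary $\delta$:** It remains to prove the factor 46. Balanced tiles, in the spirit of [2, 15], achieve it with any sequence.

Put $\Lambda_l=\min(\lambda_l,C_l)$. In Lemma 1 both $t^l_x$ and $t^l_z$ are at most $F(T^l)\le C_l$, and at least one of them occurs in $g_l$. Together with (4), this gives $G_l\ge1/\Lambda_l$.

Let $a_0=\min(N_h,R)$ and $b_0=\min(N_w,S)$, so that $a_0b_0\ge\beta$. For $\tau\ge1$, choose $a\in[1,a_0]$ and $b\in[1,b_0]$, both non-decreasing in $\tau$, with $ab=\min(\tau,a_0b_0)$. While $\tau\le a_0b_0$, put

$$(T_n,T_h,T_w)=(T_c,T_r,T_s)=(1,a,b).$$

For larger $\tau$, enlarge the two triples monotonically within $N$ so that their products are $\min(\tau,D_x)$ and $\min(\tau,D_z)$. Put $T_k=\min(N_k,\tau/(ab))$. The resulting tile is non-decreasing in $\tau$.

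The product of the two $\varphi$ factors is at most $4/(ab)$, so

$$F(T)\le6\tau^2/(ab)\le6\max(\tau,\tau^2/\beta).$$

Also, $F(T)=3$ when $\tau=1$. Thus $\tau_l=\max(1,\Lambda_l/6)$ gives feasible nested tiles. If $T_k<\tau/(ab)$, then $T_k=N_k$ and $ab=a_0b_0\ge\beta$. Hence $abT_k\ge\min(\tau,D_y)$ in all cases, and

$$G'_l\le\frac7{\tau_l}+4\sum_i\frac{\omega_i}{D_i}\le42\,G_l+4\,G_l .\qquad∎$$

**Summary:** Up to the factor $\alpha$, it suffices to consider $(\mathsf O,\dots,\mathsf O)$ and the sequences obtained from it by changing one entry to $\mathsf K$ or $\mathsf I$. This list has $2L+1$ members. The guarantee holds at each level separately, so it applies to every choice of bandwidths and to every non-negative weighted sum of the volumes.

## 5 MULTI-LEVEL TILE-SIZE OPTIMIZATION

**Corollary.** *If $\delta\le1/100$, a configuration whose objective is within a factor $1+250\delta$ of the optimum over all $5040^L$ sequences can be obtained by solving three convex programs in $3L$ variables.*

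*Proof.* Compute $l^*$. For each of the three types at $l^*$, with $\mathsf O$ elsewhere, minimize $\max_lg_l/B_l$ over liftable chains. In the variables $u^l_i=1/t^l_i$, the costs, the nesting constraints and the first condition in (6) are affine. The second condition in (6) bounds a sum of terms $1/(u_iu_j)$, each convex on the positive orthant. The programs are therefore convex.

By the proof of Theorem 1, the best of the three values is at most $1+240\delta$ times the optimum over configurations. Apply Lemma 2 to the chain that attains it. ∎

## 6 LIMITS OF PRUNING

An *instance* consists of a layer, capacities and bandwidths. A list of sequences *guarantees* $\alpha$ on an instance if some configuration with a sequence from the list has objective at most $\alpha$ times the optimum. The list may contain arbitrary permutations.

**Theorem 2.** *Fix $L$, the kernel size, and $0<\theta\le1/100$. Consider a list that guarantees $\alpha$ on all instances with $\delta\le\theta$.*

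*(a) If $\alpha<4/3$, the list has at least $2L+1$ sequences.*

*(b) If $\alpha\le1+\theta/2$, the list has at least $2^{\lfloor L/2\rfloor}$ sequences.*

*Proof.* We use families of instances with $C_1\to\infty$, so that $\sigma\to0$. Any three target values tending to infinity can be realized as $D$ up to factors $1+o(1)$, with $\beta\to m$. To do so, take $N_n=1$ and $N_h=N_w$, and round the extents. Lemma 2 supplies the upper bounds on the optimum. Lemma 1 supplies the lower bounds for a given sequence of types.

**Part (a):** Let all capacity ratios tend to infinity. Fix a level $l_0$ and a type $\mathsf X\in\{\mathsf K,\mathsf I\}$ with coordinate $j$, and write $\lambda=\lambda_{l_0}$. Choose $D_j/\lambda_L\to\infty$ and $D_i=(1+o(1))\lambda$ for $i\ne j$. Put $B_l=2/\lambda_l$ for $l<l_0$, and $B_l=3/\lambda$ for $l\ge l_0$.

For a fixed small $\eta>0$, consider the following chain.

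- Below $l_0$, use type $\mathsf O$ and $t^l=\lambda_l(1-\eta,\,1-\eta,\,\eta/2)$. Then $e(t^l)=(1-\eta)\lambda_l^2$.
- At $l_0$, use type $\mathsf X$ and the same formula, with the small entry moved to coordinate $j$.
- Above $l_0$, use any type and $t^l_i=\min(D_i,\lambda_l/2)$.

Far enough along the family, this chain is nested and liftable, and $g_l/B_l\le1/(1-\eta)+o(1)$ at every level. Since $\eta$ is arbitrary, the optimum is at most $1+o(1)$.

By (4), a type other than $\mathsf O$ below $l_0$ gives an objective of at least $\sqrt2$. Next, suppose the type at $l_0$ has coordinate $j'\ne j$, and let $i$ be the third coordinate. Then $\omega_j=1$ and $\omega_i+\omega_{j'}=3$, so

$$g_{l_0}\ge\Big(\frac1{t^{l_0}_j}+\frac1{t^{l_0}_i}\Big)+\frac{\omega_i-1}{D_i}+\frac{\omega_{j'}}{D_{j'}}\ge\frac{4-o(1)}\lambda .$$

The objective is then at least $4/3-o(1)$. The list must therefore contain a sequence whose first type other than $\mathsf O$ is $\mathsf X$, at level $l_0$. This accounts for $2L$ distinct sequences.

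Finally, let all $D_i/\lambda_L\to\infty$ and put $B_l=2/\lambda_l$ at every level. The same argument forces a sequence with type $\mathsf O$ throughout.

**Part (b):** Group the levels into pairs $(1,2),(3,4),\dots$. Within a pair, take the capacity ratio to be $\theta^{-2}$. Let the other ratios, and all $D_i/\lambda_L$, tend to infinity. Then $\delta\le\theta$ eventually. Assign an arbitrary bit to each pair.

Describe each pair in units where its outer level has $\lambda=1$, so that its inner level has $\lambda=\theta$. Put $\psi(\zeta)=\sqrt{1+\zeta^2}+\zeta$.

An outer tile with $t_z=\zeta$ and $\gamma=\sqrt{t_xt_y}$ satisfies $\gamma^2+2\zeta\gamma\le1$, so $\gamma\le1/\psi(\zeta)$. With type $\mathsf O$ it therefore costs at least $2\psi(\zeta)$. The tile $(1/\psi(\zeta),\,1/\psi(\zeta),\,\zeta)$ attains this cost, apart from the term contributed by its parent. Use this outer tile with the following choices.

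| Bit | $\zeta$ | Inner type and tile | Inner bandwidth | Outer bandwidth |
|---|---|---|---|---|
| 0 | $4\theta$ | $\mathsf O$, $(\theta,\theta,0)$ | $2.5/\theta$ | $2\psi(4\theta)$ |
| 1 | $\theta$ | $\mathsf K$, $(0,\theta,\theta)$ | $3.1/\theta$ | $2\psi(\theta)$ |

The inner costs are $2.5/\theta$ and $3/\theta+\psi(\theta)\le3.1/\theta$, respectively. Multiply all these tiles by $1-\eta$ and replace each zero by $\eta\theta/2$. If $L$ is odd, give the last level the tile $\lambda_L(\frac12,\frac12,\frac12)$ and bandwidth $8/\lambda_L$. The result is eventually a liftable chain, and the parent term of each outer level is $o(1)$. Hence the optimum is at most $1+o(1)$.

Eventually, then, the list must supply a configuration with objective at most $1+0.6\theta$. In a pair with bit 0, its inner type is $\mathsf O$, because $2\sqrt2/2.5>1+0.6\theta$.

In a pair with bit 1, its outer type is $\mathsf O$, because $\sqrt2/\psi(\theta)>1+0.6\theta$. Suppose the inner type were also $\mathsf O$, and let $\zeta$ be the outer $z$-coordinate. Then $2/\theta+2/\zeta\le3.2/\theta$, so $\zeta\ge5\theta/3$. The objective would be at least

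$$\frac{\psi(5\theta/3)}{\psi(\theta)}\ge\frac{1+5\theta/3}{1+\theta+\theta^2/2}>1+0.6\theta ,$$

which is a contradiction. The sequence thus determines all $\lfloor L/2\rfloor$ bits. ∎

**Summary:** On instances with $\delta\le\theta$, the factor $1+250\theta$ is achieved by $2L+1$ sequences, while $1+\theta/2$ needs exponentially many. In particular, every exact list has exponential size.

## 7 COMPARISON WITH ARBITRARY EXECUTION ORDERS

We now drop both the tiled loop structure and the cost formula (3).

Fix any order of the $V$ multiply-adds. A *run* of this order with capacity $C$ is a sequence $M_1,\dots,M_V$ of sets of array elements. Each has size at most $C$, and $M_v$ contains the three operands of operation $v$. With $M_0=\emptyset$, the elements of $M_v\setminus M_{v-1}$ are *loads*. As in [1], a load of $In$ or $Ker$ costs 1, and a load of $Out$ costs 2 to account for its write-back.

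An *execution* consists of one order and a run of that order for each capacity $C_l$. No inclusion between the runs is required. Put $\kappa_l=\sqrt{mC_l}$ and $\rho_l=C_{l+1}/C_l$. Define the *excess* $\varepsilon_l$ by writing the cost of run $l$ as

$$(1+\varepsilon_l)\,2V/\kappa_l .$$

The quantity $2V/\kappa_l$ is the leading term of the known single-level lower bound [3].

**Theorem 3.**

*(a) Let $V\ge2C_L\kappa_L$. Every execution has $\varepsilon_l>0$ for all $l$. If $l<L$ and $\varepsilon_{l+1}\le1$, then*

$$\varepsilon_l\,\varepsilon_{l+1}\ \ge\ \frac1{4\sqrt{\rho_l}}\left(\frac1{(2+\varepsilon_{l+1})^2}-\frac1{\rho_l}\right). \tag{9}$$

*For (b) and (c), assume $\delta\le10^{-4}$ and $N_k,N_c,N_h,N_w\ge\kappa_L/\delta$.*

*(b) Let $\xi_1,\dots,\xi_L\in[\delta,1/100]$ satisfy $\xi_l\xi_{l+1}\ge\rho_l^{-1/2}$ for all $l<L$. Some tiled execution with integer tile sizes and sequence $(\mathsf O,\dots,\mathsf O)$ has excess at most $30\xi_l$ at every level $l$.*

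*(c) For every execution, with excesses $\varepsilon_l$, some such tiled execution has excess at most $270\varepsilon_l+3000\delta$ at every level $l$.*

*Proof.* The idea behind (a) is to bound the input footprint of a window of operations using the larger cache, and its output footprint using the smaller one.

**Footprint of a set of operations:** We first recall the argument of [2, 3]. Suppose a set $Y$ of operations touches $n_I$, $n_K$ and $n_O$ elements of $In$, $Ker$ and $Out$. For fixed $(r,s)$, its operations form a set $Y_{rs}$ of triples $((n,h,w),k,c)$. The three two-coordinate projections of $Y_{rs}$ index its operands.

The Loomis–Whitney inequality [17] bounds $|Y_{rs}|^2$ by the product of the sizes of these projections. Thus $|Y_{rs}|^2\le n_In_On_K^{rs}$, where $n_K^{rs}$ counts the kernel elements touched by $Y_{rs}$. Since $\sum n_K^{rs}=n_K$, Cauchy–Schwarz gives $|Y|^2\le m\,n_In_Kn_O$. Hence

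$$(n_I+n_K)^2\,n_O\ge4|Y|^2/m. \tag{10}$$

**Averaging over windows:** For a run with capacity $C$, let $aV$ count the loads of $In$ and $Ker$, and let $bV$ count the loads of $Out$. Let $\mu C$ be the average over $v$ of the number of $In$ and $Ker$ elements in $M_v$. Then $\mu>0$.

Fix a real number $0<W\le V$. Consider the $V$ windows of $\lceil W\rceil$ cyclically consecutive operations. An operand used in the window that starts at $v$ either lies in $M_v$ or is loaded at one of the next $\lceil W\rceil-1$ steps. This also holds across the wrap-around, because all of $M_1$ is loaded. Averaged over the windows, therefore,

$$\overline{n_I+n_K}\le\mu C+aW,\qquad \overline{n_O}\le(1-\mu)C+bW .$$

The left sides depend only on the order, so the two bounds may be taken from different runs. The function $(P,Q)\mapsto P^{2/3}Q^{1/3}$ is concave, so (10) also holds for the averages. For any two runs of the same order, one of them marked by primes,

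$$(\mu'C'+a'W)^2\,\big((1-\mu)C+bW\big)\ge4W^2/m. \tag{11}$$

**One level:** Take the two runs equal, with $\kappa=\sqrt{mC}$ and $W=\tau C\kappa$ for $\tau\in\{1,2\}$. Write the left side of (11) as $P^2Q$. By AM–GM,

$$P+\tau Q\ge3(\tau P^2Q/4)^{1/3}\ge3\tau C .$$

For $\tau=1$ this gives $(a+b)\kappa\ge2$. For $\tau=2$ it gives $(a+2b)\kappa\ge2+\mu/2$. By definition, $(a+2b)\kappa=2+2\varepsilon$. Therefore

$$b\kappa\le2\varepsilon,\qquad 0<\mu\le4\varepsilon,\qquad a\kappa\le2+2\varepsilon. \tag{12}$$

**Two levels:** Let the unprimed run be that of level $l$, and the primed run that of level $l+1$. Take $W=2\varepsilon'C'\kappa'\le V$. By (12),

$$\mu'C'+a'W\le4\varepsilon'C'(2+\varepsilon'),\qquad bW\le4\varepsilon\varepsilon'C'\sqrt{\rho_l}.$$

The right side of (11) equals $16\varepsilon'^2C'^3$. Hence

$$(2+\varepsilon')^2\big(C+4\varepsilon\varepsilon'C'\sqrt{\rho_l}\big)\ge C',$$

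which is (9). This proves (a).

**Tiles for (b):** By (2), $(R+S)/\sqrt{\kappa_l}\le\sigma^{3/2}\le\delta$, and so $m\le\delta^2\kappa_l$. Use $T_n=1$, $T_r=R$ and $T_s=S$ at all levels. Starting from $T^0_w=T^0_k=1$, choose

- $T^l_c$ as the largest power of two with $z_l:=mT^l_c\le\xi_l\kappa_l$;
- $T^l_h$ as the largest power of two that is at most $\sqrt{\kappa_l}$;
- $T^l_w$ as the largest multiple of $T^{l-1}_w$ with $x_l:=T^l_hT^l_w\le\kappa_l$;
- $T^l_k$ as the largest multiple of $T^{l-1}_k$ with $y_l:=mT^l_k\le(1-5\xi_l)\kappa_l^2/x_l$.

We check by induction that $T^{l-1}_w\le2\sqrt{\delta\kappa_l}$ and $mT^{l-1}_k\le2\delta\kappa_l$. Both bounds hold for $l=1$. They limit the rounding errors at level $l$, so

$$x_l=(1-\vartheta_l)\kappa_l\ \text{ with }\ 0\le\vartheta_l\le2\sqrt\delta,\qquad y_l\ge(1-7\xi_l)\kappa_l^2/x_l .$$

It follows that $T^l_h,T^l_w\in[\sqrt{\kappa_l}/2,\ 2\sqrt{\kappa_l}]$ and $0<y_l\le2\kappa_l$. Since $\kappa_l\le\delta\kappa_{l+1}$, the two bounds carry over to the next level.

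We also have $\xi_{l+1}\kappa_{l+1}\ge\kappa_l/\xi_l\ge\xi_l\kappa_l$. So each tile size at a level $l<L$ divides the corresponding size at level $l+1$.

The halo factor $H_l=(1+\frac{R-1}{T^l_h})(1+\frac{S-1}{T^l_w})$ is at most $(1+\delta)^2\le1+3\delta$. The tiles fit, because

$$mF(T^l)=x_ly_l+y_lz_l+H_lx_lz_l\le(1-5\xi_l+2\xi_l+2\xi_l)\kappa_l^2\le mC_l .$$

**Cost of these tiles:** Pad $N_k,N_c,N_h,N_w$ to multiples of the level-$L$ tile sizes. Each of these sizes is at most $2\kappa_L$, so $V$ grows by a factor of at most $(1+2\delta)^4\le1+9\delta$.

Let run $l$ hold exactly the data of the current level-$l$ tile. The slices of $In$ and $Ker$ are loaded at most once per tile. The slice of $Out$ is loaded at most once per pass of the $c$ loop within the parent tile.

Put $z_{L+1}=mN_c$. Then $z_{l+1}\ge\kappa_l/(2\xi_l)$ for all $l\le L$, so the cost per operation is at most

$$\frac1{x_l}+\frac{H_l}{y_l}+\frac2{z_{l+1}}\le\frac{(1+11\xi_l)\big(2+\frac{\vartheta_l^2}{1-\vartheta_l}\big)+4\xi_l}{\kappa_l}\le\frac{2(1+16\xi_l)}{\kappa_l}.$$

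Deleting the padded operations and elements cannot increase the number of loads. Finally, $(1+16\xi_l)(1+9\delta)\le1+30\xi_l$. This proves (b).

**Part (c):** The assumptions imply $V\ge2C_L\kappa_L$ and $\rho_l\ge18$. So (9) gives

$$\varepsilon_l\varepsilon_{l+1}\ge\frac1{72\sqrt{\rho_l}}\qquad\text{whenever }\varepsilon_{l+1}\le1. \tag{13}$$

Put $\xi_l=\min(1/100,\ 9\varepsilon_l+100\delta)$, which is at least $100\delta$. If $\xi_l$ or $\xi_{l+1}$ equals $1/100$, their product is at least $\delta\ge\rho_l^{-1/2}$. Otherwise (13) applies, and the product is at least $81\varepsilon_l\varepsilon_{l+1}\ge\rho_l^{-1/2}$. Now apply (b). ∎

**Summary:** Under the assumptions of (b), suppose also that $L\ge2$ and $\sigma\le\rho^{-1/4}$. Then (13), and (b) with $\xi_l=\rho^{-1/4}$, give

$$\frac{\rho^{-1/4}}9\ \le\ \min_{\text{executions}}\ \max_l\ \varepsilon_l\ \le\ 30\,\rho^{-1/4}.$$

A single sequence attains the upper bound, for any number of levels.

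## 8 RELATED WORK

**Permutation pruning:** The cost model, the min–max objective and the pruning problem come from [1]. Our three representatives belong to three of its eight classes. IOOpt [6] derives I/O bounds and recommends permutations and tile sizes for affine programs. The Turbo-Charged Mapper [7] prunes accelerator mappings without losing optimality. GOMA [8] uses an integer solver to optimize matrix multiplication over tile sizes and one walking axis per stage. Theorems 1 and 2 concern the size of a list fixed before the instance is known.

**Tile shapes and sizes:** Our three types correspond to the resident-operand algorithms for matrix multiplication in [5, 9] and to the walking axes of [8]. Treating convolution as matrix multiplication with extra window reuse appears in [10]. Retaining the output at every level is used to avoid writes in [16]. Convex formulations of tile selection appear in [11]. What we add is the reduction to one critical level, with its error bound and the matching limits.

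**Lower bounds:** Bounding I/O through the footprints of segments goes back to Hong and Kung [12]. The leading constant 2 is proved for matrix multiplication in [4] and for convolution in [3]. Averaging footprints over all windows is familiar from locality theory [13]. Bilardi and Peserico [14] construct computations for which no one schedule suits all hierarchies. The conflicts between levels in [5] are derived for a particular family of algorithms. Inequality (9) holds for all orders when write-backs are charged, and it includes matrix multiplication as the case $m=1$.

## 9 DISCUSSION

The upper bounds are asymptotic, and their constants have not been optimized. The condition $\delta\le1/100$ requires capacities and capacity ratios far beyond those of current processors, and we make no claim about measured performance. Inequality (9), by contrast, is informative at ordinary sizes. For a capacity ratio of 8, it shows that one of the two excesses is above $0.09$.

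The $8^L$ sequences of [1] retain their role when an exact optimum of the model is wanted. The smallest exact list has between $2^{\lfloor L/2\rfloor}$ and $8^L$ members, and we have not determined its growth rate. Theorem 2 bounds the size of fixed lists and does not bound the running time of adaptive search.

All results assume sequential execution, unit stride and word-sized transfers. Theorems 1 and 2 use real tile sizes. Theorem 3 assumes direct convolution with in-place accumulation. The preference for type $\mathsf O$ comes from the charge for writing back $Out$, so a model that counts only reads would need a different analysis.

## 10 CONCLUSION

In the model of [1], the choice of permutation matters at only one level of the hierarchy, up to a relative error $O(\delta)$. This replaces $8^L$ candidate sequences by $2L+1$. No shorter list has a vanishing loss, and no subexponential list has a loss of smaller order. For large layers and small $\delta$, the sequence that always retains the output also matches arbitrary execution orders, up to a constant factor in the excess traffic and an additive $O(\delta)$.
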